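# Fundamental Limits of Clustering Uniform Cubes with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poddar and Jacob cluster incomplete data by covering it with cubes of known side $\epsilon$, chosen through an $\ell_0$ fusion penalty. We ask how close uniformly filled cubes can be before no method at all can tell their points apart. For any fixed number of heavily overlapping clusters, we find the sharp minimax threshold for exact recovery, with no restriction on how the dimension $P$ compares with the cluster size $M$. Unlike in Gaussian mixtures, high dimension carries no penalty. The critical distance between centres decreases until $P\asymp M\log M$, and then levels off at $\epsilon\sqrt{\log M/(\gamma p^2M)}$. Here $p$ is the sampling probability, and $\gamma$ is an explicit function of the coherence with values between $1/2$ and $\log(1+\sqrt2)/\sqrt2$. A polynomial-time algorithm attains the threshold on both sides of this transition. In high dimension the $\ell_0$ program is strictly suboptimal, because pairs of points that barely satisfy its constraints also carry information.

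## 1 Introduction

Clustering becomes harder as the clusters approach each other, and for Gaussian mixtures the point of failure is known precisely. Consider two clusters of about $M$ points in $\mathbb R^P$, with unit noise variance. Ndaoud [3] showed that exact recovery becomes possible when the distance $c$ between the centres reaches
$$c^2\sim4\Big(1+\sqrt{1+P/(M\log M)}\Big)\log M.\tag{1}$$
Chen and Yang [4] extended this to several clusters. The guarantees for sub-Gaussian noise, which includes bounded noise, have the same order [3], [5]. For general noise, Dreveton et al. [7] gave a lower bound in terms of the Chernoff information between the components. That bound does not reflect the cost of not knowing the centres.

Less is known when entries are missing. Even [6] determined the order of the separation needed to cluster Gaussian data better than chance, and it again grows with $P$. Poddar and Jacob [1] assumed instead that each cluster lies in a cube of known side $\epsilon$, and studied an $\ell_0$ version of sum-of-norms clustering [2]. For uniformly filled cubes without missing entries, their analysis covers $\kappa'=\epsilon\sqrt P/c<\sqrt{6/5}$. They left the analysis of their program on uniform clusters with missing entries to future work.

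We ask a different question, which to our knowledge has not been considered. *What is the smallest separation at which any method can cluster such data, and does the $\ell_0$ program reach it?* We show that a Hellinger distance computed from a single feature determines the threshold. If each entry is observed with probability $p$ and the centre differences have coherence at most $\mu_0$, the critical separation is
$$
c_*^2=\frac{\mu_0\,\epsilon^2\log^2M}{p^2P}\ \ \text{ for }P\ll M\log M,\qquad
c_*^2=\frac{\epsilon^2\log M}{\gamma(\mu_0)\,p^2M}\ \ \text{ for }P\gg M\log M,\tag{2}
$$
where
$$
\gamma(\mu)=\frac{\mu-1}{2\mu-1}+\sqrt{\frac\mu2}\;\frac{\operatorname{arsinh}\sqrt{2\mu-1}}{(2\mu-1)^{3/2}}.\tag{3}
$$
It is classical that a jump in the noise density speeds up the estimation of a location [9]. This explains the first formula, which is also the threshold for known centres. In the second regime, each coordinate of a centre difference is far too small to be estimated, even from labelled data. Orders of magnitude analogous to (2) occur in the bipartite block model of Ndaoud, Sigalla and Tsybakov [8], where the rare informative entries are directly visible. Here they are not, since the positions of the cube walls are unknown.

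We also give an algorithm that attains the threshold. It follows the split-and-refine plan of Abbe, Bandeira and Hall [10], and the role of the Hellinger distance parallels its role in weighted block models [11]. Two difficulties are specific to our model. Each feature couples all the points, and a single wrong label can make the likelihood vanish.

## 2 Limits of Clustering in the Uniform Model

### 2.1 Background

A set of $KM$ points is divided uniformly at random into clusters $C_1,\dots,C_K$ of size $M$, with unknown centres $\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^P$. The $j$th feature of a point $i\in C_k$ is $x_{ij}=c_{kj}+\xi_{ij}$. Each entry is observed independently with probability $p\in(0,1]$, and $\mathbf S_i$ selects the observed entries of $\mathbf x_i$. The program of [1] is
$$
\min_{\{\mathbf u_i\}}\ \sum_{i,i'}\mathbf 1\{\mathbf u_i\ne\mathbf u_{i'}\}\quad\text{s.t.}\quad\|\mathbf S_i(\mathbf x_i-\mathbf u_i)\|_\infty\le\epsilon/2\ \text{ for all }i.\tag{4}
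$$
Two points *conflict* in a feature if both entries are observed and differ by more than $\epsilon$. A set of points can share a surrogate $\mathbf u$ in (4) exactly when no two of them conflict.

### 2.2 Central Assumptions

- **A.1 (Centre separation):** $\|\mathbf c_k-\mathbf c_l\|_2\ge c$ for all $k\ne l$.
- **A.2 (Cluster shape):** The $\xi_{ij}$ are independent and uniform on $[-\epsilon/2,\epsilon/2]$. In particular, points of one cluster never conflict.
- **A.3 (Coherence):** $P\|\mathbf c_k-\mathbf c_l\|_\infty^2\le\mu_0\|\mathbf c_k-\mathbf c_l\|_2^2$ for all $k\ne l$. This is the coherence condition of [1], applied to centres rather than points.

We fix $K\ge2$ and $\mu_0>1$, and let $M$, $P$ and $\kappa'=\epsilon\sqrt P/c$ tend to infinity. The probability $p$ may vary arbitrarily. A method may use all these parameters, but not the centres.

Recovery is *possible* if some method returns the true partition with probability tending to one, uniformly over centres satisfying A.1 and A.3. It is *impossible* if the worst-case success probability of every method tends to zero. We rescale so that $\epsilon=1$, except where $\epsilon$ is displayed. Constants $C$ and $O(\cdot)$ depend only on $K$ and $\mu_0$ unless stated otherwise.

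**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $d=1/\kappa'$ | Smallest allowed root-mean-square separation per feature |
| $b=\sqrt{\mu_0}\,d$ | Largest allowed coordinate of a centre difference of norm $c$ |
| $\bar t$, $t_+$ | $\min(t,1)$ and $\max(t,0)$ |
| $\sigma(t)$ | $p\bar t\,\min(1,Mp\bar t)$ |
| $\delta_t$ | Point mass at $t$ |
| $r(\pi)$ | $(\mathbb ED^2)^{1/2}$ for $D\sim\pi$ |

### 2.3 Two Points and One Feature

We begin with a special case that explains the constant $\gamma$. The *slack* of two observed entries $x,x'$ is $g=1-|x-x'|$, so a conflict is a negative slack. If the two centres differ by $t\ge0$, then $x-x'$ has density $(1-|y\mp t|)_+$. Adding its values at $y=\pm(1-g)$ gives the following.

**Result 2.1.** *On $g\le1-t$, the slack has density $2g_++(t-|g|)_+$.*

A difference between the centres therefore adds a bump around $g=0$. Only the left half of this bump consists of conflicts.

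The hardest centre differences will turn out to have size $b$ on a fraction $1/\mu_0$ of the features, and to vanish elsewhere. Near zero, the slack densities within and between clusters are then
$$f_0(g)=2g_+,\qquad f_1(g)=2g_++(b-|g|)_+/\mu_0 .$$
Substituting $g=by$ gives
$$
\int(\sqrt{f_1}-\sqrt{f_0})^2dg=\gamma(\mu_0)\,d^2,\qquad
\gamma(\mu)=\frac12+\int_0^1\Big(\sqrt{2\mu y+1-y}-\sqrt{2\mu y}\Big)^2dy.\tag{5}
$$
The term $1/2$ comes from conflicts, and the integral comes from near-conflicts. The closed form (3) follows by taking $a=2\mu-1$ in
$$\int_0^1\sqrt{ay^2+y}\,dy=\frac{(2a+1)\sqrt{a+1}}{4a}-\frac{\operatorname{arsinh}\sqrt a}{4a^{3/2}}.$$

### 2.4 The General Threshold

Consider one feature of several points with labels $z_i\in\{\pm1\}$:
$$x_i=\theta+sDz_i/2+\xi_i .$$
Here $s$ is a uniform sign, and $D\ge0$ is independent with a law $\pi$ of bounded support. Since $\theta$ is unknown, we keep only the *reduced data*. These are the set $O$ of observed indices and the differences of the observed entries from the first one. Let $\nu$ be the law of $O$ times Lebesgue measure on the differences. The reduced data have $\nu$-density
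$$
\ell_z(x)=\mathbb E_{s,D}\Big(1-\operatorname*{range}_{i\in O}\,(x_i-sDz_i/2)\Big)_+ ,\tag{6}
$$
where the range of at most one number is zero. Note that $\ell_z=\ell_{-z}$. We use the following quantities.

- Take two *reference groups* of $m$ points, labelled $+$ and $-$, and a *test point* with index $0$. Let $Q^\pm$ be the law of the reduced data when $z_0=\pm1$, with density $\ell^\pm$. Exchanging the reference groups exchanges $Q^+$ and $Q^-$. Their squared Hellinger distance is
$$H_m(\pi)=1-\int\sqrt{\ell^+\ell^-}\,d\nu,\qquad H=H_M .$$
- Let $\Pi$ be the set of laws with $r(\pi)\ge d$ and $D\le\sqrt{\mu_0}\,r(\pi)$ almost surely. Assumptions A.1 and A.3 say that the empirical law of $(|c_{kj}-c_{lj}|)_{j\le P}$ lies in $\Pi$.
- The information available per point is
$$\mathcal I=P\inf_{\pi\in\Pi}H(\pi).\tag{7}$$

**Lemma 2.1.** *Let $M/2\le m\le M$.*

*(a) $p\,\mathbb E\bar D-1/m\le H_m(\pi)\le\mathbb E\min\{p\bar D,\,2\sigma(D)\}$.*

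*(b) $H_m(\pi)\ge\sigma(r(\pi))/(32\mu_0)$ for $\pi\in\Pi$, and $\sigma(d)/(32\mu_0)\le\mathcal I/P\le2\sigma(d)$.*

*(c) $H_m(\pi)\ge\big(\frac{m(m-1)}{M(M-1)}\big)^2H(\pi)$.*

The proof is in Appendix A. The two regimes in (2) are distinguished by $Mpd$, the expected number of entries of a cluster that are observed within $d$ of a given wall.

**Lemma 2.2.** *If $Mpd\to\infty$, then $\mathcal I\sim pPd/\sqrt{\mu_0}$. If $Mpd\to0$, then $\mathcal I\sim\gamma(\mu_0)Mp^2Pd^2$.*

The proof is in Appendix B. The next lemma shows that the evidence about two different points is nearly uncorrelated, although both are judged against the same sample.

**Lemma 2.3.** *Let $\pi$ be supported on $[0,t]$, and let $z$ have $M+1$ labels $+$ and $M$ labels $-$. For a point $i$ labelled $+$, let $\lambda_i=\ell_{z^{(i)}}/\ell_z$, where $z^{(i)}$ is $z$ with $z_i$ flipped. Under $\ell_z$, for two such points $i\ne i'$ and $H=H(\pi)$,*
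$$\mathbb E\sqrt{\lambda_i}=1-H,\qquad \mathbb E\sqrt{\lambda_i\lambda_{i'}}\le(1-H)^2+\big(\sqrt{2pt}+6/\sqrt M\big)H .$$

The proof is in Appendix C. We can now state the main result.

**Theorem 2.4.** *Fix $\eta\in(0,1)$. Recovery is impossible if $\mathcal I\le(1-\eta)\log M$, and possible if $\mathcal I\ge(1+\eta)\log M$.*

The two halves are proved in Appendices D and H.

### 2.5 Low and High Dimension

**Theorem 2.5.** *Define $c_*$ in either of the following cases.*

*(a) If $P/(M\log M)\to0$ and $pP/\log M\to\infty$, let $c_*=\epsilon\sqrt{\mu_0}\,\log M/(p\sqrt P)$.*

*(b) If $P/(M\log M)\to\infty$ and $p^2MP/\log M\to\infty$, let $c_*=\epsilon\sqrt{\log M/(\gamma(\mu_0)p^2M)}$.*

*For fixed $\eta\in(0,1)$, recovery is impossible if $c\le(1-\eta)c_*$, and possible in polynomial time if $c\ge(1+\eta)c_*$.*

The proof is in Appendix H. The conditions on $p$ say only that $\kappa'\to\infty$ at $c=c_*$. Since $\gamma>1/2$, the next result shows that (4) misses the threshold in case (b).

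**Proposition 2.6.** *Fix $\eta\in(0,1)$. Suppose that two centres are at distance exactly $c$, with $c^2\le(2-\eta)\epsilon^2\log M/(p^2M)$. With probability tending to one, the true partition is not optimal in (4).*

The proof is in Appendix E.

## 3 An Algorithm that Attains the Threshold

Fix a small $\alpha>0$ and let $m=\lceil(1-\alpha)M\rceil$. Each feature is sent independently to Stage 1, 2 or 3, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. The first two stages build reference groups that contain no errors. The third tests the remaining points against them.

### 3.1 Detectors

A *detector* is a function $\phi$ of the reduced data of a test point and two reference groups of size $m$. It takes values in $[-\infty,\infty]$ and changes sign when the groups are exchanged. Its *gain* is
$$R_\phi(\pi)=1-\mathbb E_{Q^+}e^{-\phi},$$
which is linear in $\pi$. We use two explicit detectors of the form
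$$\phi=\sum_{i:\,z_i=-1}w(g_i)-\sum_{i:\,z_i=+1}w(g_i),\qquad g_i=1-|x_0-x_i|.$$
The sums run over the observed reference points. We set $\phi=0$ if $x_0$ is missing or if both sums are infinite. Both detectors have $w(g)=\infty$ for $g\le0$. For $g>0$:

- The *conflict detector* $\phi_0$ has $w(g)=0$.
- The *slack detector* $\phi_1$ has $w(g)=\frac12\log\big(1+\frac{(b-g)_+}{2\mu_0g}\big)=\frac12\log\frac{f_1(g)}{f_0(g)}$.

**Lemma 3.1.** *For large $M$ there is a list of detectors, of length bounded in terms of $\alpha$ and $\mu_0$, such that every $\pi\in\Pi$ has $R_\phi(\pi)\ge(1-C\alpha)\mathcal I/P$ for some $\phi$ in the list. If $Mpd\to0$ or $Mpd\to\infty$, the list $\{\phi_0,\phi_1\}$ suffices.*

The proof, in Appendix F, uses the convex approach to testing of Goldenshluger, Juditsky and Nemirovski [12].

### 3.2 Initialization

**Stage 1.** Find a positive semidefinite $KM\times KM$ matrix $\mathbf Z$ with nonnegative entries, unit diagonal and total sum $KM^2$, which vanishes on all pairs that conflict in a Stage 1 feature. Then repeat the following $K$ times. Pick a random unassigned point $i$, and form a group from the $M$ unassigned points $i'$ with the largest $Z_{ii'}$. Call the groups $\hat C_1,\dots,\hat C_K$.

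**Stage 2.** Send each Stage 2 feature to one of $n_b=\lceil\log M/\sqrt{\log\log M}\rceil$ batches at random. For each batch and each $l$, build a set $I_l$ using only the conflicts in that batch:

1. Start with $I_l$ empty, and draw $\tau$ uniformly from $\{\lfloor M/2\rfloor,\dots,M-1\}$.
2. Scan the first $\tau$ points of $\hat C_l$ in a fixed order.
3. If the current point conflicts with a member of $I_l$, reject it and delete one such member. Otherwise add it to $I_l$.

A point of $\hat C_k$ is *certified* if, for each $l\ne k$, it conflicts with $I_l$ in at least half of the batches. Let $T_k$ be the set of certified points of $\hat C_k$.

**Lemma 3.2.** *Suppose $\mathcal I\ge\log M$. With probability tending to one, after renumbering the groups, $T_k\subseteq C_k$ and $|T_k|=(1-o(1))M$ for every $k$.*

The proof is in Appendix G. Stage 1 is analysed by the method of Guédon and Vershynin [13]. Stage 2 combines the deletion of conflicting pairs, used for planted colourings in [14], with the random stopping time of online learning [15].

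### 3.3 Final Assignment

**Stage 3.** Choose a reference group of $m$ points in each $T_k$. Multiply each Stage 3 feature by an independent random sign.

A *rule* selects one detector from the list for each pair $\{k,l\}$. To compare $k$ with $l$ for a non-reference point, it sums this detector over the Stage 3 features, treating group $k$ as $+$ and group $l$ as $-$. It assigns the label $k$ if the sum is defined and positive for every $l\neq k$.

There are boundedly many rules. We output the labels given by any rule that reproduces the labels of all certified non-reference points.

## 4 Results

### 4.1 Study of the Threshold

Table 2 evaluates the high-dimensional constant. The last row is a lower bound, from Proposition 2.6, on the factor by which (4) overshoots the optimal $c^2$.

**Table 2: Dependence on the coherence**

| $\mu_0$ | $\to1$ | $2$ | $5$ | $13$ | $\to\infty$ |
|---|---|---|---|---|---|
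| $\gamma(\mu_0)$ | 0.623 | 0.587 | 0.551 | 0.527 | 0.5 |
| $p^2Mc_*^2/(\epsilon^2\log M)$ | 1.605 | 1.704 | 1.815 | 1.897 | 2 |
| $2\gamma(\mu_0)$ | 1.246 | 1.174 | 1.102 | 1.054 | 1 |

In low dimension, $c_*^2$ is proportional to $\mu_0$. In high dimension, the whole range of coherence changes it by less than 25%.

### 4.2 Comparison with Earlier Conditions

Take complete data, $\epsilon=1$ and $P\gg M\log M$. The analysis of [1] applies when $c^2$ is of order $P$. The sub-Gaussian guarantees [3], [5] require order $\sqrt{P\log M/M}$. The lower bound from known components [7] has order $\log^2M/P$. The true threshold has order $\log M/M$, which differs from each of these by an unbounded factor.

## 5 Discussion

The information in this model lies at the walls of the cubes. When many entries fall near each wall, conflicts capture all of it to first order. When few do, the evidence comes from features whose two extreme entries are about $\epsilon$ apart. A distance slightly above $\epsilon$ proves that the two points lie in different clusters, and a distance slightly below $\epsilon$ makes this more likely. Program (4) uses only the first kind of evidence. Theorem 2.5 shows that the two kinds together exhaust what any method can use.

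The results are asymptotic, and they rely on sharp walls with a known side length. We have not treated growing $K$, blurred walls or outliers. In the window $P\asymp M\log M$, Theorem 2.4 gives the threshold through (7), but we have no closed form and claim no running time for constructing the detectors.

## 6 Conclusion

We determined the minimax threshold for exactly clustering heavily overlapping uniform cubes from randomly sampled entries. In high dimension it does not depend on the number of features, it depends on the coherence through (3), and it is attained in polynomial time. It lies strictly below the separation that the $\ell_0$ fusion program needs.

## Appendix A: Proof of Lemma 2.1

We first record some facts used throughout. The quantity $H_m$ is convex in $\pi$, is at most the total variation distance, and cannot increase when data are discarded. With $\bar Q=(Q^++Q^-)/2$,
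$$H_m=\mathbb E_{\bar Q}f,\qquad f=\frac{(\sqrt{\ell^+}-\sqrt{\ell^-})^2}{\ell^++\ell^-}\in[0,1].\tag{8}$$
Every detector has $\int e^{-\phi}\ell^+=\int e^{\phi}\ell^-$ by symmetry, so Cauchy–Schwarz gives
$$R_\phi(\pi)\le H_m(\pi).\tag{9}$$
The function $\sigma$ is nondecreasing. For $a\ge1$ we have $\sigma(at)\le a^2\sigma(t)$, and also $\sigma(at)\ge a\sigma(t)$ if $at\le1$.

**(a)** For the upper bound, by convexity we may fix $D$, and we may reveal $\theta$. Let $F_\pm$ be the law of a possibly missing entry with centre $\theta\pm D/2$, and let $G_\pm=F_\pm^{\otimes m}\otimes F_\mp^{\otimes m}$. After averaging over $s$, the two laws of the data differ by
$$\tfrac12(F_+-F_-)\otimes(G_+-G_-).$$
Their total variation distance is therefore $\mathrm{TV}(F_+,F_-)\,\mathrm{TV}(G_+,G_-)\le p\bar D\min(1,2mp\bar D)$.

For the lower bound, note that $R_{\phi_0}$ is the probability that the test point conflicts with the opposite group. The *outer wall* of a cluster is the end of its interval that faces away from the other centre. Observed entries at distances $y$ and $y'$ from the two outer walls conflict when $y+y'<D$. Hence
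$$R_{\phi_0}(\delta_t)\ge p\int_0^{\bar t}\big[1-(1-pu)^m\big]du\ge\max\{p\bar t-1/m,\ \sigma(t)/8\}.\tag{10}$$
For the last bound, concavity of the integrand shows that the middle term is at least $\frac12p\bar t(1-e^{-mp\bar t})$. Now apply (9).

**(b)** Let $\pi\in\Pi$ and $r=r(\pi)$. Since $r^2\le r^2/2+\mu_0r^2\,\pi(D\ge r/\sqrt2)$, we have
$$\pi(D\ge r/\sqrt2)\ge1/(2\mu_0).\tag{11}$$
By (10), $H_m(\pi)\ge R_{\phi_0}(\pi)\ge\sigma(r)/(32\mu_0)$. The upper bound on $\mathcal I$ follows from (a) with $\pi=\delta_d$. Since $d\to0$, we also obtain
$$R_{\phi_0}(\pi)\ge2\sigma(d)\ge\mathcal I/P\qquad\text{if }r\ge64\mu_0d.\tag{12}$$

**(c)** By (6), $f$ depends on each reference group only through its largest and smallest observed entries. Keep a random $m$ of the $M$ points in each group. With probability at least $\big(\frac{m(m-1)}{M(M-1)}\big)^2$ all these extremes are kept, and $f$ is unchanged. The claim follows from (8). ∎

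## Appendix B: Proof of Lemma 2.2

Let $\pi_*=(1-1/\mu_0)\delta_0+(1/\mu_0)\delta_b$, which lies in $\Pi$. For any $\pi\in\Pi$ we have $Dd/r(\pi)\le\min(D,b)$, so
$$\mathbb E\min(D,b)^2\ge d^2.\tag{13}$$

**The case $Mpd\to\infty$.** By (13), $\mathbb E\bar D\ge d^2/b=d/\sqrt{\mu_0}$. So (10) gives
$$R_{\phi_0}(\pi)\ge(1-o(1))\,pd/\sqrt{\mu_0}\qquad\text{for all }\pi\in\Pi.\tag{14}$$
Lemma 2.1(a) gives $H(\pi_*)\le pb/\mu_0=pd/\sqrt{\mu_0}$. Together with (9), this proves the first claim.

**The case $Mpd\to0$: lower bound.** By (12), only laws with $r(\pi)\le64\mu_0d$ need attention. For these, $D=O(b)$. Fix $D=t=O(b)$, and use $\phi_1$ with $M/2\le m\le M$. Given $s$ and the test entry, the reference entries are independent, so
$$\mathbb E_{Q^+}[e^{-\phi_1}\mid s,x_0]=(1+u)^m(1-v)^m .$$
Here $u$ is the conditional mean of $e^{w(g_i)}-1$ for a point of the same cluster, and $v$ is that of $1-e^{-w(g_i)}$ for a point of the other cluster. A missing entry contributes zero.

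We have $w(g)=0$ for $g\ge b$, and $e^{w(g)}-1\le\sqrt{b/g}$ for $0<g<b$. A slack below $b$ forces both noise values to be within $b+t$ of $\pm1/2$. Hence $u,v=O(pb)$, and both vanish outside an event of probability $O(pb)$. Expanding the product and using Result 2.1,
$$R_{\phi_1}(\delta_t)=m\,\mathbb E(v-u)+O\big(pb\,(Mpb)^2\big)=mp^2\big[\Phi_0+\Phi(t)+o(d^2)\big],$$
where $\Phi_0=\int_0^b(2-e^w-e^{-w})f_0\,dg$ and
$$\Phi(t)=\int(1-e^{-w(g)})(t-|g|)_+dg=t^2\Big[\frac12+\int_0^1(1-e^{-w(ty)})(1-y)\,dy\Big].$$
The first expression shows that $\Phi$ is nondecreasing. The second shows that $\Phi(t)/t^2$ is nonincreasing, because $w$ is. Thus $\Phi(t)\ge\Phi(b)\min(t,b)^2/b^2$, and (13) gives $\mathbb E\Phi(D)\ge\Phi(b)/\mu_0$.

Since $e^w=\sqrt{f_1/f_0}$, we have $\Phi_0+\Phi(b)/\mu_0=\int(\sqrt{f_1}-\sqrt{f_0})^2dg$. By (5),
$$R_{\phi_1}(\pi)\ge(\gamma(\mu_0)-o(1))\,mp^2d^2\qquad\text{for }\pi\in\Pi\text{ with }r(\pi)\le64\mu_0d.\tag{15}$$
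Take $m=M$ and note that $2\sigma(d)=2Mp^2d^2$. The lower bound on $\mathcal I$ now follows from (9), (12) and (15).

**The case $Mpd\to0$: upper bound.** We bound $H(\pi_*)=\mathbb E_{\bar Q}f$. There are $n=2M+1$ points. Let $G$ be one minus the range of the observed noise values. Call an observed point *marginal* if its noise is within $2b$ of the largest or smallest observed noise, and let $N$ be the number of marginal points.

Every residual appearing in (6) is within $b$ of $\theta+\xi_i$. Hence $\ell^\pm\ge G-2b$, and deleting the non-marginal points changes neither density. In particular, $f=0$ unless the test point is marginal and $N\ge2$.

Changing $z_0$ moves one residual by at most $b$, so $|\ell^+-\ell^-|\le b$. Since $f\le(\ell^+-\ell^-)^2/(\ell^++\ell^-)^2$, we obtain
$$f\le\psi(G):=\min(1,16b^2/G^2).$$

If the marginal points are exactly $0$ and $i$, then $f$ equals its value $f_{0i}$ in the experiment containing only these two points. In that experiment, the two densities of $x_0-x_i$ differ only near $\pm1$ and on $[-b,b]$. Near $\pm1$ they are described by Result 2.1. On $[-b,b]$ they exceed $1/2$ and differ by at most $b$. So the event $N=2$ contributes at most
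$$\sum_{i=1}^{2M}\mathbb E_{\bar Q}f_{0i}=2M\cdot\frac{p^2}2\big(\gamma(\mu_0)d^2+O(b^3)\big).$$

The noise values and sampling indicators are exchangeable. So the event $N\ge3$ contributes at most
$$\frac1n\mathbb E\big[\psi(G)N\mathbf 1_{N\ge3}\big]\le\frac3n\mathbb E\big[\psi(G)(N-2)_+\big]\le\frac3n(np)^3\,4b\int_0^1\psi(g)\,g\,(1-pg)^{n-3}dg .$$
For the last step, choose the lowest point, the highest point and a third marginal point. The first two have positions of measure $g\,dg$. The third lies in a set of length at most $4b$. Every other point must be missing or lie between the first two.

The integral is $O\big(b^2\log\frac1{Mpb}\big)$. This contribution is therefore $Mp^2b^2\cdot O\big(Mpb\log\frac1{Mpb}\big)=o(Mp^2d^2)$. ∎

## Appendix C: Proof of Lemma 2.3

With $i$ as the test point, the data have law $Q^+$ and $\lambda_i=\ell^-/\ell^+$. So $\zeta_i=\sqrt{\lambda_i}-1$ satisfies $\mathbb E\zeta_i=-H$ and $\mathbb E\zeta_i^2\le2H$. It remains to bound $\mathbb E\zeta_i\zeta_{i'}$.

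Let $\mathcal F$ be generated by the reduced data of all points except $i$. These data have the same law for both labels of $i$. Hence $\mathbb E[\zeta_i\mid\mathcal F]=-H_{\mathcal F}$, where $H_{\mathcal F}$ is the squared Hellinger distance between the two conditional laws. Those laws are mixtures, with the same weights, of laws at total variation distance at most $pt$. Thus $0\le H_{\mathcal F}\le pt$ and $\mathbb EH_{\mathcal F}^2\le ptH$.

Now take $i'$ as the test point, with $\bar Q$ and $f$ as in (8). Let $\tilde\zeta$ and $\tilde f$ be the versions of $\zeta_{i'}$ and $f$ computed after deleting $i$. They are $\mathcal F$-measurable, and $\mathbb E\tilde\zeta^2\le2\mathbb E_{\bar Q}\tilde f\le2H$. Therefore
$$|\mathbb E\zeta_i\tilde\zeta|=|\mathbb EH_{\mathcal F}\tilde\zeta|\le\sqrt{2pt}\,H.\tag{16}$$

Let $E$ be the event that $i$ is the largest or smallest observed point of its reference group. Outside $E$ we have $\tilde\zeta=\zeta_{i'}$ and $\tilde f=f$. Exchangeability of the $M$ points of that group gives $\mathbb E_{\bar Q}[f\mathbf 1_E]\le2H/M$. It follows that
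$$\mathbb E_{\bar Q}[\tilde f\mathbf 1_E]=\mathbb E_{\bar Q}\tilde f-\mathbb E_{\bar Q}[f\mathbf 1_{E^c}]\le\mathbb E_{\bar Q}[f\mathbf 1_E]\le2H/M .$$

The pointwise bound $\ell^+\zeta_{i'}^2\le(\ell^++\ell^-)f$ gives $\mathbb E[\zeta_{i'}^2\mathbf 1_E]\le4H/M$. To treat $\tilde\zeta$, let $\rho$ be the range of the other observed entries in the reference group of $i$. Under either label of $i'$, we have $\mathbb P(E\mid\mathcal F)=p(1-\rho)$. The same pointwise bound in the smaller experiment then gives
$$\mathbb E[\tilde\zeta^2\mathbf 1_E]=\mathbb E[\tilde\zeta^2p(1-\rho)]\le2\mathbb E_{\bar Q}[\tilde f\,p(1-\rho)]=2\mathbb E_{\bar Q}[\tilde f\mathbf 1_E]\le4H/M .$$
Thus $\mathbb E(\zeta_{i'}-\tilde\zeta)^2\le16H/M$, and $|\mathbb E\zeta_i(\zeta_{i'}-\tilde\zeta)|\le6H/\sqrt M$. Adding (16) completes the proof. ∎

## Appendix D: Proof of Impossibility in Theorem 2.4

In any Bayesian model, let $\omega$ be the posterior probability of the true labelling. For every $a>0$, any estimator succeeds with probability at most $a+\mathbb P(\omega>a)$. It therefore suffices to make $\omega\to0$ in probability.

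**The prior.** Fix a small $\alpha>0$, and choose $\pi_0\in\Pi$ with $PH(\pi_0)\le(1+\alpha)\mathcal I$. Lemma 2.1(b) forces $r=r(\pi_0)=O(d)$. Put $t=\sqrt{\mu_0}\,r$ and $\pi=(1-\alpha)\pi_0+\alpha\delta_t$. By convexity and Lemma 2.1, $H=H(\pi)$ satisfies
$$PH\le(1+C\alpha)\mathcal I\le(1-\eta/2)\log M,\qquad H\to0 .$$

Let $c_{1j}$ and $c_{2j}$ be $\theta_j\pm s_jD_j/2$, with independent $D_j\sim\pi$, uniform signs $s_j$, and $\theta_j$ uniform on $[-T,T]$. Let $\mathbf c_k=kT^2\mathbf 1$ for $k\ge3$. For each $M$ we take $T$ sufficiently large.

We have $D_j^2\le\mu_0r^2$ and $\mathbb ED_j^2=(1+\alpha(\mu_0-1))r^2$. By Chebyshev's inequality, $\sum_jD_j^2\ge Pr^2$ with probability tending to one, and then A.1 and A.3 hold. We reveal $C_3,\dots,C_K$, which leaves a two-cluster problem. By passing to subsequences, it suffices to treat the following two cases.

**Case 1: $pt>M^{-1/2}$.** Here $p\,\mathbb ED\ge\alpha M^{-1/2}$, so Lemma 2.1(a) gives $p\,\mathbb ED\le(1+o(1))H$. Reveal the centres. Each point independently has all its observed entries in the intervals of both clusters with probability $\prod_j(1-pD_j)$.

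Since $D_j\le t\le\mathbb ED/\alpha$ and $t\to0$, Chebyshev's inequality shows that this product is at least $M^{-1+\eta/3}$ with probability tending to one. The number of such points in each cluster then tends to infinity. Swapping one from each cluster leaves the likelihood unchanged, so $\omega\to0$.

**Case 2: $pt\le M^{-1/2}$.** Given the reduced data and the labels, the first observed entries of the features are independent and uniform on $[-T,T]$, up to total variation $O(P/T)$. We may therefore assume that the method sees only the reduced data.

Consider $2M+1$ points, with $z$ uniform on $\{z:\sum_iz_i=\pm1\}$. With probability at least $1/2$, the first $2M$ labels are balanced. We can run the given method on those points, and guess the global sign and the last label. This loses at most a factor of $8$ in success probability, so it suffices to treat the new problem.

By symmetry, suppose that the majority label is $+$. Flipping the label of a $+$ point $i$ gives another allowed vector, with likelihood ratio $L_i=\prod_j\lambda_{ij}$. Hence $\omega\le1/\sum_iL_i$. Lemma 2.3 and the independence of the features give
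$$A:=\mathbb E\sqrt{L_i}=(1-H)^P\ge M^{-1+\eta/3},\qquad\mathbb E\sqrt{L_iL_{i'}}\le A^2e^{O(M^{-1/4}\log M)}=(1+o(1))A^2 .$$

Tilt the law of the data by $\sqrt{L_i}/A$. The features remain independent, each with density proportional to $\sqrt{\ell^+\ell^-}$. Exchanging the reference groups shows that $\log\lambda_{ij}$ is then symmetric. Its variance is at most $8H/(1-H)$, because $\sqrt{uv}\log^2(u/v)\le4(\sqrt u-\sqrt v)^2$. So under the tilted law, $\log L_i$ has mean zero and variance $O(\log M)$.

Put $h=(\log M)^{2/3}$ and $Y_i=\sqrt{L_i}\,\mathbf 1\{|\log L_i|\le h\}$. Under the original law we obtain
$$\mathbb EY_i=(1-o(1))A,\qquad\mathbb EY_i^2\le e^{h/2}A,\qquad\mathbb EY_iY_{i'}\le(1+o(1))A^2 .$$
Since $e^{h/2}=o(MA)$, Chebyshev's inequality gives $\sum_iY_i\ge MA/2$ with probability tending to one. On that event $\sum_iL_i\ge e^{-h/2}MA/2\to\infty$. Thus $\omega\to0$. ∎

## Appendix E: Proof of Proposition 2.6

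Let the two clusters be $C_1$ and $C_2$. Put $t_j=|c_{1j}-c_{2j}|$, so that $t_j\le b\to0$ and $\sum_jt_j^2=c^2$. Given the data of $C_2$, let $Y_j$ be the probability that a point of $C_1$ conflicts with $C_2$ in feature $j$. The $Y_j$ are independent and lie in $[0,pb]$. By Result 2.1, $\mathbb EY_j\le Mp^2t_j^2/2$.

Thus $\sum_jY_j$ has mean at most $(1-\eta/2)\log M$ and variance $o(\log M)$. With probability tending to one, $\prod_j(1-Y_j)\ge M^{-1+\eta/3}$. The points of $C_1$ are conditionally independent, so with probability tending to one, one of them has no conflict with $C_2$. Moving it to $C_2$ is feasible in (4). This lowers the cost, because $(M+1)^2+(M-1)^2>2M^2$. ∎

## Appendix F: Proof of Lemma 3.1

The claim about $\{\phi_0,\phi_1\}$ follows from (12), (14), (15) and Lemma 2.2. In general we put $\phi_0$ in the list. By (12), it remains to cover the laws with $d\le r(\pi)<64\mu_0d$.

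Assume $\alpha\le\mu_0-1$. Let $r_u^2=d^2(1+\alpha^2)^u$ and $b_u=\sqrt{\mu_0}\,r_{u+1}$. Let $\Pi_u$ be the set of laws on $[0,b_u]$ with $\mathbb ED^2\ge r_u^2$. These sets are convex and weakly compact. The boundedly many $\Pi_u$ with $u\ge0$ and $r_u<64\mu_0d$ cover the remaining laws.

If $\pi\in\Pi_u$, then $(1-\alpha)\pi+\alpha\delta_{b_u}$ has second moment at least $r_{u+1}^2$, so it lies in $\Pi$. Convexity gives $\mathcal I/P\le H(\pi)+2\alpha\sigma(b_u)$. By Lemma 2.1(b) and (c),
$$H_m(\pi)\ge(1-C\alpha)\mathcal I/P\qquad\text{for all }\pi\in\Pi_u.\tag{17}$$

For $\pi\in\Pi_u$, the densities $\ell^\pm_\pi$ are at most $1$. They vanish outside the set $\Omega$ of data with range at most $1+b_u$, which has finite measure. For $0<\rho<1$, let $\pi^\circ$ maximize the continuous function
$$\pi\mapsto\int_\Omega\sqrt{(\ell^+_\pi+\rho)(\ell^-_\pi+\rho)}\,d\nu$$
over $\Pi_u$. Define the detector $\phi=\frac12\log\frac{\ell^+_{\pi^\circ}+\rho}{\ell^-_{\pi^\circ}+\rho}$. Differentiating along the segment from $\pi^\circ$ to any $\pi\in\Pi_u$ gives
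$$\int e^{-\phi}(\ell^+_\pi-\ell^+_{\pi^\circ})\,d\nu+\int e^{\phi}(\ell^-_\pi-\ell^-_{\pi^\circ})\,d\nu\le0 .$$
The two integrals are equal by symmetry. Hence
$$1-R_\phi(\pi)\le\int_\Omega e^{-\phi}(\ell^+_{\pi^\circ}+\rho)\,d\nu\le1-H_m(\pi^\circ)+\sqrt{3\rho}\;\nu(\Omega).$$
Choose $\rho$ so that the last term is at most $\alpha\mathcal I/P$, and apply (17) to $\pi^\circ$. This gives one detector for each $\Pi_u$. ∎

## Appendix G: Proof of Lemma 3.2

In this appendix, constants may also depend on $\alpha$. By Lemma 2.1(b), $P\sigma(d)\ge\frac12\log M$.

**A weighted set of conflicts.** Fix $k\ne l$. Call feature $j$ *useful* if $|c_{kj}-c_{lj}|\ge d/\sqrt2$. By (11), at least $P/(2\mu_0)$ features are useful. In such a feature, mark the entries of $C_k$ and $C_l$ that are observed and lie within $d/3$ of their outer wall. The marks are independent, each with probability $q=pd/3$. Two marked entries from different clusters conflict, since $2/3<1/\sqrt2$.

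For $N$ given useful features, let $\mathbf A,\mathbf B\in\{0,1\}^{M\times N}$ record the marks of the two clusters. Then $\mathbf W=\mathbf A\mathbf B^T/(Nq^2)$ is supported on conflicting pairs. Write $\mathbf J$ for an all-ones matrix and $\|\mathbf X\|_{\infty\to1}=\max_{\mathbf y\in\{\pm1\}^M}\|\mathbf X\mathbf y\|_1$. We claim that
$$\mathbb E\|\mathbf W-\mathbf J\|_{\infty\to1}\le CM^2/\sqrt{N\sigma(d)}.\tag{18}$$

To prove this, write
$$\mathbf A\mathbf B^T-Nq^2\mathbf J=(\mathbf A-q\mathbf J)\mathbf B^T+q\mathbf J(\mathbf B-q\mathbf J)^T.$$
The second term has identical rows, and expected norm at most $M^2q\sqrt{Nq}$. For the first term we use symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12]. For independent random vectors $\mathbf a_i$, independent signs $\varepsilon_i$ and a finite set $V$, these give
$$\mathbb E\max_{\mathbf v\in V}\sum_i|\langle\mathbf a_i,\mathbf v\rangle|\le\max_{\mathbf v\in V}\sum_i\mathbb E|\langle\mathbf a_i,\mathbf v\rangle|+4\,\mathbb E\max_{\mathbf v\in V}\Big|\sum_i\varepsilon_i\langle\mathbf a_i,\mathbf v\rangle\Big|.$$
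Apply this, given $\mathbf B$, to the rows $\mathbf a_i$ of $\mathbf A-q\mathbf J$ and to $V=\{\mathbf B^T\mathbf y\}$. If $B_j$ are the column sums of $\mathbf B$, the right side is at most
$$M\Big(q\sum_jB_j^2\Big)^{1/2}+4\,\mathbb E\Big\|\mathbf B\sum_i\varepsilon_i\mathbf a_i\Big\|_1.$$
Taking second moments, its expectation is at most $M\sqrt{qN(Mq+M^2q^2)}+4M\sqrt{MNq^2}$. Dividing these bounds by $Nq^2$ gives (18).

**Stage 1.** With probability tending to one, this stage receives $N\ge\alpha P/(4\mu_0)$ useful features for each pair. The matrix $\mathbf Z^*$ indicating membership of a common cluster is feasible.

Grothendieck's inequality states that $|\sum X_{ii'}\langle\mathbf v_i,\mathbf v'_{i'}\rangle|\le2\|\mathbf X\|_{\infty\to1}$ for all unit vectors $\mathbf v_i,\mathbf v'_{i'}$. Any feasible $\mathbf Z$ is a Gram matrix of unit vectors and vanishes on the support of $\mathbf W$. Its sum over $C_k\times C_l$ is therefore at most $2\|\mathbf W-\mathbf J\|_{\infty\to1}$. The entries of $\mathbf Z$ lie in $[0,1]$ and have the same total as those of $\mathbf Z^*$. So (18) gives
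$$\sum_{i,i'}|Z_{ii'}-Z^*_{ii'}|=O_{\mathbb P}\big(M^2/\sqrt{\log M}\big).$$

Each chosen point is uniform on at least $M$ points, so its row has $\ell_1$ error $O_{\mathbb P}(M/\sqrt{\log M})$. By induction over the $K$ rounds, it belongs with probability tending to one to a cluster not yet used. The set of unassigned $i'$ with $Z_{ii'}>1/2$ differs from this cluster in $O_{\mathbb P}(M/\sqrt{\log M})$ points. The same holds for the chosen group, which has size $M$ and is nested with that set. So with probability tending to one, after renumbering,
$$|\hat C_k\setminus C_k|\le\beta M\quad\text{for all }k,\qquad\beta=(\log M)^{-1/3}.$$
We work on this event from now on.

**No wrong point is certified.** Condition on Stage 1 and on the allocation of features to batches. Fix $i\in C_l\setminus\hat C_l$ and a batch. Each rejection in the scan of $\hat C_l$ removes a conflicting pair, which must contain a point outside $C_l$. So even a complete scan has at most $\beta M$ rejections.

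Suppose that the point in position $t+1$ belongs to $C_l$. Its entries in the batch have the same law as those of $i$, and both are independent of the first $t$ points. The probability that $i$ conflicts with the set held after $t$ steps thus equals the probability of a rejection at step $t+1$. These probabilities sum to at most $\beta M$, and there are at most $\beta M$ other positions. Averaging over $\tau$, the point $i$ conflicts with $I_l$ with probability at most $4\beta$.

The batches are independent. So $i$ is certified with probability at most $2^{n_b}(4\beta)^{n_b/2}=o(1/M)$. A union bound gives $T_k\subseteq C_k$ for all $k$.

**Almost all correct points are certified.** In each batch, the number $N$ of useful features is binomial with mean at least $\alpha P/(2\mu_0n_b)$. Hence $N\sigma(d)\to\infty$ in probability. Also $|I_l\cap C_l|\ge\tau-2\beta M\ge M/3$.

Let $F$ be the set of points of $C_k$ that have no conflict with $I_l$ in the batch. Since $\mathbf W$ vanishes on $F\times(I_l\cap C_l)$, we have $|F|M/3\le\|\mathbf W-\mathbf J\|_{\infty\to1}$. By (18) and $|F|\le M$, we get $\mathbb E|F|=o(M)$, uniformly over the batches. The expected number of points that lie in $F$ for at least half of the batches is therefore $o(M)$. Every point of $\hat C_k\cap C_k$ that avoids this for all $l\neq k$ is certified. ∎

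## Appendix H: Proof of Possibility in Theorem 2.4, and of Theorem 2.5

Choose $\alpha$ so small that $(1-2\alpha)(1-C\alpha)(1+\eta)\ge1+\eta/2$, with $C$ from Lemma 3.1. We work on the event of Lemma 3.2, which does not depend on the entries of the Stage 3 features.

**Some rule is correct.** For a pair $k\ne l$, let $t_j=|c_{kj}-c_{lj}|$, and let $\pi_{kl}\in\Pi$ be their empirical law. Choose the detector $\phi$ that Lemma 3.1 provides for $\pi_{kl}$.

Consider a non-reference point of $C_k$ together with the two reference groups. Because of the random signs, their reduced data in feature $j$ have the law $Q^+$ with $\pi=\delta_{t_j}$, independently over $j$. By Markov's inequality, the sum of the detectors fails to be positive with conditional probability at most $\prod(1-R_\phi(\delta_{t_j}))$, where the product runs over Stage 3. Averaging over the allocation of the features gives
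$$\prod_{j=1}^P\big(1-(1-2\alpha)R_\phi(\delta_{t_j})\big)\le e^{-(1-2\alpha)PR_\phi(\pi_{kl})}\le M^{-1-\eta/2}.$$
By a union bound, this rule labels every point correctly with probability tending to one.

**Wrong rules are discarded.** Fix any rule. Condition on everything except the Stage 3 data of the non-reference points. The $M-m$ non-reference points of $C_k$ are then independent and identically distributed, so the set of those not labelled correctly is exchangeable. The probability that this set is nonempty and avoids $T_k$ is at most $|C_k\setminus T_k|/(M-m)=o(1)$. There are boundedly many rules, so with probability tending to one, every rule that passes the check is correct. This completes the proof of Theorem 2.4.

**Proof of Theorem 2.5.** Increasing $c$ shrinks the set of allowed centres, so it suffices to take $c=(1\pm\eta)c_*$. In both cases $P\to\infty$ and $d\to0$.

In case (a), $Mpd\asymp M\log M/P\to\infty$, and Lemma 2.2 gives $\mathcal I\sim(1\pm\eta)\log M$. In case (b), $(Mpd)^2\asymp M\log M/P\to0$, and $\mathcal I\sim(1\pm\eta)^2\log M$. Theorem 2.4 now gives the threshold.

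By Lemma 3.1, the list $\{\phi_0,\phi_1\}$ suffices in both cases. The algorithm then consists of one semidefinite program and polynomially many elementary operations. ∎
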